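\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Observation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ob}{\mathcal{O}}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\vol}{vol}

\title{Almost No Envy-Free Pareto-Optimal Allocation Has Supporting Prices\\
in Large Random Additive Instances with Three or More Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With divisible goods and additive preferences, every Pareto-optimal
allocation is a competitive equilibrium for suitable incomes. This second
welfare theorem remains true for indivisible goods and two agents. We show
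that with more agents it fails for almost all fair and efficient
allocations of a random instance. Our model has a fixed number $N$ of
additive agents and $M\to\infty$ objects, whose weight vectors are drawn
independently from a symmetric, positive, Lipschitz density on $[0,1]^N$.
For $N\ge3$, with high probability, at most a fraction $M^{-c}$ of the
envy-free Pareto-optimal allocations are competitive for any incomes, where
$c>0$ is a constant. For balanced allocations, whose shares differ in size
by at most one, we find the exact exponents: $M^{N-1+o(1)}$ of them are
Pareto-optimal, all of these are envy-free, and $M^{N/2+o(1)}$ are
competitive, whether or not incomes are required to be equal. The
obstruction is a trade between a bounded number of copies of the economy.
\end{abstract}

\section{Introduction}

We study the division of indivisible objects among agents with additive
preferences. A good allocation is expected to be efficient and fair, which
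is usually taken to mean Pareto-optimal and envy-free. The classical way to
obtain both properties is the \emph{competitive equilibrium from equal
incomes} (CEEI): the objects are given prices, and each agent buys the best
share she can afford.

How much does one give up by insisting on prices? For divisible goods, the
second welfare theorem says that nothing is lost, provided incomes can be
chosen freely. Babaioff, Nisan and Talgam-Cohen \cite[Theorem 1.3]{BNT}
proved the same for two additive agents and indivisible goods. Approximate
versions hold in nonconvex economies with many agents \cite{Anderson}. One
might therefore expect most efficient allocations to have prices when the
objects are numerous and individually insignificant.

Bouveret and Lema\^itre \cite{BL} suggested a way to make such a question
precise. They placed allocations on a scale of efficiency, crossed it with
their scale of fairness \cite{BLscale}, whose top level is CEEI, and asked
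how the allocations of an instance are distributed among the levels. They
explored this by enumeration, with three agents and ten objects; see also
Beynier \emph{et al.} \cite{Beynier}. Related theoretical work has mostly
addressed existence, either of envy-free allocations in random instances
\cite{Dickerson,MS} or of equilibria with perturbed incomes
\cite{Budish,BNT,SegalHalevi}. Smoothed analysis gives polynomial bounds on
the number of Pareto optima \cite{MO,BR,GR}, but does not consider prices.

In this paper, we compare the upper levels of these scales for a fixed
number $N$ of agents and a large number $M$ of independent random objects.
Our model includes independent uniform weights, and also allows correlation
between agents. We prove two results, both holding with high probability.
\begin{itemize}
\item For $N\ge3$, only a polynomially small fraction of the envy-free
  Pareto-optimal allocations are competitive, even with unequal incomes
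  (Theorem~\ref{thm:global}).
\item Among balanced allocations, which have the share sizes produced by
  alternating picking sequences, $M^{N-1+o(1)}$ are Pareto-optimal and
  envy-free, whereas $M^{N/2+o(1)}$ are CEEI. Allowing unequal incomes does
  not change the second exponent (Theorem~\ref{thm:balanced}).
\end{itemize}
The two exponents agree exactly when $N=2$.

The main difficulty is that prices may depend on the allocation and on all
the weights. We exclude all price vectors at once, by constructing a trade
between a constant number of copies of the economy in which everyone gains.
Replication goes back to Debreu and Scarf \cite{DS}, and such a trade is a
solution of the configuration linear program \cite{BS}. Our contribution is
to determine when it exists. Informally, tuning one utility to precision
$1/M$ takes a choice among about $M$ rearrangements. A Pareto improvement
has to tune $N-1$ utilities with a single rearrangement. In a replicated
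economy $N$ agents have to tune their utilities, but the two agents who
contend for an object decide independently which of their copies hold it.
Each object thus serves twice, which gives $N/2$.

Section~\ref{sec:model} presents the model. Section~\ref{sec:pareto}
locates the Pareto-optimal allocations, and Section~\ref{sec:replica}
constructs the trade. The two theorems are proved in
Sections~\ref{sec:global} and \ref{sec:balanced}. The appendix contains the
proof of a lemma on random subset sums.

\section{Model and Definitions}\label{sec:model}

There are $N\ge2$ agents and a set $\Ob$ of $M$ objects. Agent $i$ gives
weight $W(i,\ell)\in[0,1]$ to object $\ell$, and has utility
$u_i(S)=\sum_{\ell\in S}W(i,\ell)$ for a share $S$. An \emph{allocation}
$\pi=\langle\pi_1,\dots,\pi_N\rangle$ is a partition of $\Ob$, and
$u(\pi)=(u_i(\pi_i))_i$ is its utility vector. It is \emph{envy-free} if
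$u_i(\pi_i)\ge u_i(\pi_k)$ for all $i,k$, and \emph{balanced} if the sizes
of the shares differ by at most one. It is \emph{Pareto-optimal} if no
allocation, balanced or not, is at least as good for all agents and better
for one.

\begin{definition}
An allocation $\pi$ is \emph{competitive} if there are prices $p_\ell\ge0$
and incomes $b_i$ such that, for each agent $i$, we have $p(\pi_i)\le b_i$,
and $p(S)>b_i$ whenever $u_i(S)>u_i(\pi_i)$. Here
$p(S)=\sum_{\ell\in S}p_\ell$. It is \emph{CEEI} if this holds with all
$b_i=1$.
\end{definition}

\begin{definition}
An allocation $\pi$ is \emph{$R$-improvable} if there are shares
$S_i^r\subseteq\Ob$, for $1\le i\le N$ and $1\le r\le R$, such that each
object belongs to exactly $R$ of them and $u_i(S_i^r)>u_i(\pi_i)$ for all
$i$ and $r$.
\end{definition}

In other words, if every agent and every object is copied $R$ times, then
all the copies of the agents can be made strictly better off.

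\begin{remark}\label{obs:replica}
A competitive allocation is not $R$-improvable for any $R$. Otherwise
$Rp(\Ob)=\sum_{i,r}p(S_i^r)>R\sum_ib_i\ge Rp(\Ob)$.
\end{remark}

\begin{definition}
Let $f$ be a positive Lipschitz probability density on $[0,1]^N$ that is
invariant under permutations of the coordinates. In a \emph{random
instance}, the vectors $(W(1,\ell),\dots,W(N,\ell))$, $\ell\in\Ob$, are
independent with density $f$.
\end{definition}

Almost surely no agent is indifferent between two distinct shares. Summing
prices then shows that every competitive allocation is Pareto-optimal.

Throughout, $N$ and $f$ are fixed and $M\to\infty$. \emph{With high
probability} means with probability tending to one. The letters $c,C$
denote positive constants, independent of $M$, that may change from line to
line. The norm $\|\cdot\|$ is the maximum norm, and
\[
 d=N-1,\qquad L=\ln M,\qquad \tau=L^2/M,\qquad \nu=L/\sqrt{\ln L}.
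\]

\section{Pareto-optimal allocations}\label{sec:pareto}

Fix $\beta>0$, and call an allocation \emph{interior} if all its utilities
are at least $\beta M$. Decreasing $\beta$ only strengthens our results. We
take it small enough that, with probability $1-e^{-\Omega(M)}$, all
envy-free and all balanced allocations give everyone at least $2\beta M$.
We then choose $\eta\in(0,1)$ with $\Pr[W(1,\ell)\le\eta]\le\beta/2$, and
put
\[
 \Lambda=\{\lambda\in[\eta,1]^N:\max_i\lambda_i=1\}.
\]
Let $\Gamma$ be the set of the $O(M^d)$ points of $\Lambda$ whose
coordinates are multiples of $1/M$.

\subsection{Greedy allocations and flips}

Given multipliers $\lambda$, the \emph{score} of agent $i$ for object
$\ell$ is $V(i,\ell)=\lambda_iW(i,\ell)$, and we write $v_i=\lambda_iu_i$.
The \emph{greedy allocation} $a^\lambda$ gives each object to an agent with
the top score. The \emph{loss} of an allocation is
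\[
 \loss_\lambda(\pi)=\lambda\cdot\bigl(u(a^\lambda)-u(\pi)\bigr)\ge0 .
\]
An object has \emph{type} $(i,k)$, and belongs to the \emph{pair}
$\{i,k\}$, if $i$ has the highest score and $k$ the second highest. Its
\emph{gap} is $g_\ell=V(i,\ell)-V(k,\ell)$, and its rescaled gap is
$s_\ell=g_\ell M/L$. To \emph{flip} it is to move it from $i$ to $k$.
Flipping a set $F$ of objects in $a^\lambda$ gives an allocation $\pi^F$,
whose loss is the total gap of $F$.

The scores of an object have a Lipschitz density on
$\prod_i[0,\lambda_i]$, bounded above and below by positive constants.
Integrating this density gives the following facts.

\begin{remark}\label{obs:density}
Uniformly over $\lambda\in\Lambda$:
\begin{itemize}
\item[(i)] $\Pr[g_\ell\le x]\le Cx$, and the three highest scores lie
  within $x$ of each other with probability at most $Cx^2$.
\item[(ii)] Let $e=\{i,k\}$. Consider the joint density of the gap and the
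  top score on the event that the type is $(i,k)$. As the gap tends to
  zero, it converges in $L^1$ as a function of the top score, and the limit
  is the same for type $(k,i)$. The integral $\rho_e=\rho_e(\lambda)$ of
  the limit is positive and continuous in $\lambda$. At
  $\lambda=\one=(1,\dots,1)$ it does not depend on $e$.
\item[(iii)] Given the type and a gap of at most $\eta/8$, each of the two
  highest scores has a density that is at most $C$ everywhere and at least
  $c$ on $[\eta/4,\eta/2]$.
\end{itemize}
\end{remark}

We will often condition on the types and gaps. The objects remain
independent under this conditioning.

\subsection{Localization}

We first show that interior Pareto-optimal allocations have loss $O(\tau)$
for suitable multipliers. This is the analogue of the integrality gap bound
of Dyer and Frieze \cite{DF} for random knapsack problems. It rests on a
variant of Lueker's theorem on subset sums \cite{Lueker}, proved in the
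appendix.

\begin{lemma}\label{lem:cover}
Fix $D\ge1$ and $b,c>0$. There is $\kappa>0$ such that the following holds
for all large $K$. Let $Y_1,\dots,Y_K$ be independent random vectors in
$\R^D$, each with density at least $c$ on $[-b,b]^D$. Let
$A\subseteq[-\kappa K,\kappa K]^D$ be a fixed set of volume at least
$e^{-\kappa K}$. With probability at least $1-e^{-\kappa K}$, every point
of $[-\kappa K,\kappa K]^D$ is within $e^{-\kappa K^2}$ of a point
$z+\sum_{j\in J}Y_j$ with $z\in A$ and $J\subseteq\{1,\dots,K\}$.
\end{lemma}

\begin{lemma}\label{lem:steer}
There is a constant $C_0$ such that, for every fixed $s>0$, all large $M$
and every $\lambda\in\Lambda$, the following holds with probability at
least $1-M^{-3N}$. For every $y\in[-2L,2L]^d$ there is a set of at most
$C_0L$ objects, all with $s<s_\ell\le s+C_0$, whose flip changes $v_i$ by
$y_i$, up to an error of $1/M$, for every $i<N$.
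\end{lemma}

\begin{proof}
Condition on types and gaps. Form disjoint packs of objects in this range
of gaps, each with one object of type $(N,i)$ and one of type $(i,N)$ for
every $i<N$. Flipping a pack changes $(v_1,\dots,v_d)$ by a vector whose
coordinates are independent differences of two scores. By
Observation~\ref{obs:density}(iii), its density is bounded below on
$[-\eta/8,\eta/8]^d$. Apply Lemma~\ref{lem:cover} with
$K=\lceil4NL/\kappa\rceil$ and $A=[-\frac1{2M},\frac1{2M}]^d$. If $C_0$ is
large, Chernoff's bound shows that $K$ packs are available except with
probability $M^{-4N}$.
\end{proof}

Let $P\subseteq\R^N$ be the set of vectors that are coordinatewise at most
the utility vector of some fractional allocation. Each boundary point $z$
of the convex set $P$ maximizes a linear form $\lambda^*\ge0$ over $P$,
which we normalize by $\max_i\lambda_i^*=1$. We say that $\lambda^*$
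\emph{supports} $z$.

\begin{prop}\label{prop:local}
There are constants $C,C_1$ such that the following holds with probability
at least $1-M^{-2N}$.
\begin{itemize}
\item[(A)] Let $z\ge\beta M\one$ be a boundary point of $P$, supported by
  $\lambda^*$. Then $\lambda^*\in\Lambda$, and some allocation has utility
  vector at least $z-C\tau\one$. If $\lambda\in\Gamma$ is obtained by
  rounding $\lambda^*$ up, all but at most $\nu$ objects have the same
  unique top agent for $\lambda$ and for $\lambda^*$.
\item[(B)] Every interior Pareto-optimal allocation $\pi$ is
  \emph{attached} to some $\lambda\in\Gamma$, in the sense that
  $\|u(\pi)-u(a^\lambda)\|\le\nu+1$ and $\loss_\lambda(\pi)\le C_1\tau$.
\end{itemize}
\end{prop}

\begin{proof}
For a given $\lambda$, more than $\nu$ objects have gap at most $1/M$ with
probability at most $(C/\nu)^\nu=M^{-\omega(1)}$. By a union bound, we may
assume that this happens for no $\lambda\in\Gamma$, that
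Lemma~\ref{lem:steer} holds with $s=1$ for all $\lambda\in\Gamma$, and that
each agent has fewer than $\beta M$ weights in $[0,\eta]$.

(A) A fractional allocation with utilities at least $z$ gives objects only
to agents with top score for $\lambda^*$. If $\lambda_i^*<\eta$ and
$\lambda_k^*=1$, agent $i$ can only receive objects with
$W(k,\ell)\le\eta$, so $z_i<\beta M$. Hence $\lambda^*\in\Lambda$. As
$\lambda^*$ is positive, this fractional allocation has utility vector
exactly $z$.

A top agent for $\lambda^*$ is within $1/M$ of the top score for $\lambda$.
This proves the last claim of (A), and gives
\begin{equation}\label{eq:round}
 \|z-u(a^\lambda)\|\le\nu,\qquad
 0\le\lambda\cdot(u(a^\lambda)-z)\le\nu/M .
\end{equation}
Lemma~\ref{lem:steer} provides an allocation $\pi'$ of loss $O(\tau)$ with
$|v_i(\pi'_i)-\lambda_iz_i|\le1/M$ for $i<N$. Since
$\lambda\cdot u(\pi')\ge\lambda\cdot z-O(\tau)$, we also have
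$u_N(\pi'_N)\ge z_N-O(\tau)$.

(B) Choose $h\ge0$ such that $z=u(\pi)+h\one$ is on the boundary of $P$. By
(A) and Pareto-optimality, $h\le C\tau$. Now use \eqref{eq:round}.
\end{proof}

\subsection{Robust allocations}

Call $\pi$ \emph{robust} if in every other allocation some agent's utility
is lower by at least $1/M$. A robust allocation is Pareto-optimal. Two
robust allocations differ by at least $1/M$ in the utilities of two
distinct agents, and one of these agents is among the first $d$.

\begin{remark}\label{obs:pack}
At most $(bM+1)^d$ robust allocations have their utility vectors in a given
cube of side $b$. In particular there are $O(M^{2d})$ in all, and at most
$(LM)^d$ are attached to a given $\lambda$.
\end{remark}

The next result allows us to count only robust allocations. It adapts the
idea of Ta-Shma's proof of the isolation lemma \cite{TaShma}.

\begin{prop}\label{prop:robust}
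For every allocation $\pi$, we have
$\Pr[\pi\text{ is Pareto-optimal}]\le C\Pr[\pi\text{ is robust}]$. This
remains true if ``interior and not $R$-improvable'' is added to both
events.
\end{prop}

\begin{proof}
Let $X(i,\ell)$ be $1$ if $\ell\in\pi_i$ and $0$ otherwise. Map $W$ to
$W'=(1-1/M)W+X/M$. This is an injection of $[0,1]^{NM}$ into itself, with
Jacobian $(1-1/M)^{NM}\ge c$. It multiplies the density of the instance by
at least $(1-C/M)^M\ge c$. For every share $S$,
\[
 u'_i(\pi_i)-u'_i(S)
 =(1-1/M)\bigl(u_i(\pi_i)-u_i(S)\bigr)+|\pi_i\setminus S|/M .
\]
So a share strictly worse than $\pi_i$ becomes worse by at least $1/M$. If
$\pi$ is Pareto-optimal for $W$ and there are no ties, it is therefore
robust for $W'$. Moreover, the utilities of $\pi$ do not decrease, and no
new share becomes better than $\pi_i$.
\end{proof}

\section{Improvable allocations}\label{sec:replica}

Fix $\lambda\in\Lambda$, and call an object \emph{contested} if its gap is
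at most $L^3/M$. We say that a statement holds \emph{typically} if it is
implied by an event that depends only on the set of contested objects and
their weights, and that has probability at least $1-M^{-c}$. The constant
$c$ may depend on the fixed parameters of the statement, but not on
$\lambda$.

By Observation~\ref{obs:density}(i), typically no object has its three
highest scores within $L^3/M$. Every allocation of loss $O(\tau)$ is then
of the form $\pi^F$, for a set $F$ of contested objects. We use this
without further mention.

\subsection{Counting flips}

Let $\psi$ be a function, possibly depending on $\lambda$, with
$|\psi(s)|\le Ce^{-s/C}$. By Observation~\ref{obs:density}(ii) and
Bernstein's inequality, for every fixed $\varepsilon>0$ we typically have
\begin{equation}\label{eq:lln}
 \Bigl|\sum_\ell\psi(s_\ell)-L\rho_e\int_0^\infty\psi\Bigr|
 \le\varepsilon L ,
\end{equation}
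where the sum runs over the contested objects of either one of the two
types of the pair $e$.

Let $H$ be the binary entropy function, in natural units, and let
$q_\theta(s)=1/(1+e^{s/\theta})$. Put
$\zeta=\int_0^\infty\ln(1+e^{-s})\,ds$. Integration by parts, and the
identity $H(q_\theta(s))=sq_\theta(s)/\theta+\ln(1+e^{-s/\theta})$, give
the following. For $\sigma>0$ and $\theta=\sigma/(4\zeta\rho_e)$,
\begin{equation}\label{eq:fermi}
 2\rho_e\!\int_0^\infty\! H(q_\theta)=\sigma,\qquad
 2\rho_e\!\int_0^\infty\!\ln(1+e^{-s/\theta})\,ds=\frac\sigma2,\qquad
 2\rho_e\!\int_0^\infty\! sq_\theta(s)\,ds=\frac{\sigma\theta}2=E_e(\sigma),
\end{equation}
where $E_e(\sigma)=\sigma^2/(8\zeta\rho_e)$. For a vector
$\sigma=(\sigma_e)$ indexed by the pairs, write
$E(\sigma)=\sum_eE_e(\sigma_e)$.

\begin{definition}
The \emph{profile} $\sigma(F)\ge0$ of a set $F$ of contested objects is
defined by requiring that the objects of $F$ in the pair $e$ have total gap
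$E_e(\sigma_e(F))\,\tau$. Thus $\loss_\lambda(\pi^F)=E(\sigma(F))\,\tau$.
\end{definition}

\begin{lemma}\label{lem:count}
Fix $\varepsilon>0$. Typically, for every $x\in[0,N^2]$, at most
$M^{x+\varepsilon}$ sets $F$ satisfy $\sum_e\sigma_e(F)\le x$.
\end{lemma}

\begin{proof}
Consider one pair $e$ and a fixed $\sigma>0$. A set of objects of this pair
with profile at most $\sigma$ has $\sum s_\ell/\theta\le\sigma L/2$. The
number of such sets is at most
$e^{\sigma L/2}\prod_\ell(1+e^{-s_\ell/\theta})$. By \eqref{eq:lln} and
\eqref{eq:fermi}, this is typically at most $M^{\sigma+\varepsilon'}$, for
any fixed $\varepsilon'>0$. Now round each coordinate of the profile up to
a positive multiple of a small $\varepsilon'$, multiply over the pairs, and
sum over the boundedly many rounded profiles.
\end{proof}

\subsection{Trading between copies}

The threshold for the trade is the value of a quadratic program:
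\begin{equation}\label{eq:qp}
 t(\lambda)=\min\Bigl\{E(\sigma):\ \sigma\ge0,\quad
 \sum_{e\ni i}\sigma_e\ge1\text{ for every agent }i\Bigr\}.
\end{equation}
It is continuous in $\lambda$, and the minimizer has coordinates at most
$1$.

\begin{prop}\label{prop:trade}
For every $\varepsilon>0$ there is an integer $R$, independent of
$\lambda\in\Lambda$, such that typically every allocation attached to
$\lambda$ with loss at least $(t(\lambda)+\varepsilon)\tau$ is
$R$-improvable.
\end{prop}

We will build a fractional trade in multiples of $1/R$, and then split each
agent's part of it into $R$ integral parts of almost equal value. The
second step is a random multiway partitioning problem, and the entropy
criterion that governs it is familiar from number partitioning
\cite{BCP,BME}. To control degenerate partitions we use a Han-type
inequality, obtained by the standard argument that combines submodularity
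with symmetry. Let $Z\subseteq\R^R$ be the space of vectors with sum zero,
and let $\Ent$ denote Shannon entropy.

\begin{lemma}\label{lem:entropy}
Let $x$ be uniform among the vectors of $\{0,1\}^R$ with $k$ ones. For a
subspace $T\subseteq Z$, let $\phi(T)$ be the entropy of the orthogonal
projection of $x$ on $T$. Then
$\phi(T)\ge\frac{\dim T}{R-1}\ln\binom Rk$.
\end{lemma}

\begin{proof}
The projections on $T$ and $T'$ together determine the projection on
$T+T'$, and each of them determines the projection on $T\cap T'$. Hence
$\phi(T+T')+\phi(T\cap T')\le\phi(T)+\phi(T')$. Since $\phi$ takes finitely
many values, $\phi(T)/\dim T$ has a minimum $m$ over nonzero subspaces. If
$T$ and $T'$ attain it, then
\[
 \phi(T+T')\le m\bigl(\dim T+\dim T'-\dim(T\cap T')\bigr)=m\dim(T+T').
\]
So the sum of the images of a minimizer under all permutations of the
coordinates is a minimizer. This sum is a nonzero invariant subspace. It
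therefore contains a difference of two coordinate vectors, hence all of
them, and equals $Z$. Finally $\phi(Z)=\Ent(x)=\ln\binom Rk$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trade}]
Let $w_{i\ell}$ be the change in $v_i$ when $\ell$ is flipped, so that
$\sum_iw_{i\ell}=-g_\ell$. We will assign to each object a multiplicity
$k_\ell\in\{0,\dots,R\}$. For an object of type $(i,j)$, exactly $k_\ell$
copies of $i$ will give it up and exactly $k_\ell$ copies of $j$ will
receive it. It then belongs to $R$ shares, whichever copies are chosen.

\medskip\noindent\emph{Step 1: the multiplicities.}
Add a small constant $\delta>0$ to each coordinate of the minimizer of
\eqref{eq:qp}. This gives $\sigma$ with
$E(\sigma)\le t(\lambda)+\varepsilon/4$ and
$\sum_{e\ni i}\sigma_e\ge1+\delta$ for all $i$. The numbers
$\theta_e=\sigma_e/(4\zeta\rho_e)$ lie in a compact subset of $(0,\infty)$
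that does not depend on $\lambda$. We can thus choose constants
$0<s_-<1<s_+$ such that
$2\rho_e\int_{s_-}^{s_+}H(q_{\theta_e})\ge\sigma_e-\delta/(2N)$ for all
$e$.

An object of the pair $e$ is a \emph{core} object if $s_-<s_\ell\le s_+$,
and then we set $k_\ell=\lfloor Rq_{\theta_e}(s_\ell)\rfloor$. It is a
\emph{spare} object if $s_\ell\le s_-$, and then we set $k_\ell=1$. As
$R\to\infty$, $\frac1R\ln\binom R{\lfloor Rq\rfloor}$ tends to $H(q)$
uniformly in $q$. So by \eqref{eq:lln} and \eqref{eq:fermi}, for a large
constant $R$ we typically have
\begin{align}
 \sum_{\text{core objects of pairs }e\ni i}\ln\binom R{k_\ell}
   &\ge RL\qquad\text{for every }i,\label{eq:ent}\\
 \frac1R\sum_{\text{core, spare}}k_\ell g_\ell+\frac{C_0(s_++C_0)}R\,\tau
   &\le\bigl(t(\lambda)+\varepsilon/2\bigr)\tau,\label{eq:cost}\\
 \Bigl|\sum_{\text{core, spare}}k_\ell w_{i\ell}\Bigr|
   &\le L\qquad\text{for every }i.\label{eq:drift}
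\end{align}
For \eqref{eq:drift}, the expected contributions of two opposite types
cancel up to $o(L)$ by Observation~\ref{obs:density}(ii), and Bernstein's
inequality applies.

\medskip\noindent\emph{Step 2: the fractional trade.}
Let $\pi$ be as in the statement, and put
$y_i=v_i(\pi_i)-v_i(a_i^\lambda)$. Then $|y_i|=o(L)$ and
$\sum_iy_i\le-(t(\lambda)+\varepsilon)\tau$. By \eqref{eq:drift} and
Lemma~\ref{lem:steer} with $s=s_+$, we can give multiplicity $1$ to some
further objects, and $0$ to all the rest, so that the average gains
\[
 \Delta_i=\frac1R\sum_\ell k_\ell w_{i\ell}
\]
satisfy $|\Delta_i-y_i-L/M|\le1/M$ for $i<N$. By \eqref{eq:cost}, we have
$\sum_i\Delta_i\ge\sum_iy_i+\varepsilon\tau/2$. It follows that
$\Delta_i\ge y_i+L/(2M)$ for every agent, including agent $N$.

It remains to show that each agent $i$ can distribute her flips so that
each of her copies gains $\Delta_i+O(1/M)$. From now on we fix $i$, keep
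only the objects whose pair contains $i$, and write $w_\ell=w_{i\ell}$. We
condition on types and gaps for which \eqref{eq:ent} holds and each type
has $\Theta(L)$ core objects and $\Theta(L)$ spare objects. Put $D=R-1$,
and identify $Z$ with $\R^D$ through the first $D$ coordinates.

\medskip\noindent\emph{Step 3: the objects outside the core.}
Consider the spare objects of one type $(i,j)$; they have $w_\ell\le0$.
Reserve half of them. Typically $\sum|w_\ell|\ge cL$ over the reserve. From
the other half, form $K=\lfloor c'L\rfloor$ packs of $2D$ objects, where
$c'$ is a constant small enough that $R(2DK+1)<cL$.

For each $r\le D$, a pack has one object assigned to copy $r$ and one
assigned to copy $R$. To \emph{switch} the pack is to exchange these two
objects for every $r$. By Observation~\ref{obs:density}(iii), a switch
changes the gains of the first $D$ copies by a vector whose density is
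bounded below on $[-\eta/8,\eta/8]^D$. Let $\kappa$ be the corresponding
constant of Lemma~\ref{lem:cover}.

Leave the packs unswitched, and assign the other non-core objects of
multiplicity $1$ one at a time, starting with the reserve. A negative
$w_\ell$ goes to a copy with the largest current total, and a positive one
to a copy with the smallest. The totals initially differ by at most $2DK$,
so the reserve is large enough that every copy receives a part of it. From
then on the totals differ by at most $1$.

\medskip\noindent\emph{Step 4: the core.}
An assignment of the core is a family $x=(x_\ell)$, where
$x_\ell\in\{0,1\}^R$ has $k_\ell$ ones. Its contribution to the deviation
of the gains from their average is
\[
 X(x)=\sum_\ell w_\ell\Bigl(x_\ell-\frac{k_\ell}R\one\Bigr)\in Z .
\]
Let $x$ and $x'$ be independent uniform assignments. Let $\mathcal U$ be
the finite family of subspaces of $Z$ spanned by vectors with entries in
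$\{-1,0,1\}$. Call $x$ \emph{spread} if
\[
 \Pr_{x'}[\,x'_\ell-x_\ell\in U\text{ for all }\ell\,]\le M^{-(D-\dim U)}
 \qquad\text{for every }U\in\mathcal U .
\]
This notion does not involve the values $w_\ell$. As a function of $x$,
minus the logarithm of the left side is a sum of $O(L)$ independent bounded
variables. By \eqref{eq:ent} and Lemma~\ref{lem:entropy}, applied to the
orthogonal complement of $U$ in $Z$, its mean is at least
$(D-\dim U)(1+1/D)L$. By Chebyshev's inequality, $x$ is spread with
probability $1-o(1)$.

Suppose that the differences $x'_\ell-x_\ell$ span $U$. Select $\dim U$
linearly independent ones, and condition on $w_\ell$ for all other objects.
The remaining $w_\ell$ have bounded densities, so
$\Pr_w[\|X(x)-X(x')\|\le1/M]\le CM^{-\dim U}$. Summing over $U$ gives
\[
 \mathbb E_w\Pr_{x,x'}\bigl[x\text{ is spread and }
 \|X(x)-X(x')\|\le1/M\bigr]\le CM^{-D}.
\]
By Markov's inequality, the inner probability is typically at most
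$\frac14e^{\kappa K}M^{-D}$. Fix such values $w_\ell$.

The vector $X(x)$ has mean zero and variance $O(L)$. So at least half of
the assignments are spread and satisfy $\|X(x)\|\le L^{2/3}$. Cut $\R^D$
into cubes of side $1/M$, and let $A$ be the union of the cubes that
contain $X(x)$ for such an assignment. By the Cauchy--Schwarz inequality
there are at least $e^{-\kappa K}M^D$ such cubes. Hence
$\vol A\ge e^{-\kappa K}$.

The set $A$ is independent of the packs. By Lemma~\ref{lem:cover},
typically every vector of norm at most $1$ can be cancelled, up to $2/M$,
by assigning the core and switching some packs. This event does not depend
on $\pi$. We apply it to the deviation left by Step~3. The first $D$ copies
then gain $\Delta_i$ up to $2/M$, and the last one gains $\Delta_i$ up to
$2D/M$. All of them gain more than $y_i$, as required.
\end{proof}

\section{Envy-Freeness and Prices}\label{sec:global}

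We can now show that the second welfare theorem almost always fails among
fair allocations.

\begin{theorem}\label{thm:global}
Fix $N\ge3$, the density $f$ and $\beta>0$. There are $c>0$ and an integer
$R$ such that, with high probability, a random instance has the following
properties.
\begin{itemize}
\item[(A)] At least $M^{2N-2}/(\ln M)^{2N}$ allocations are envy-free and
  Pareto-optimal.
\item[(B)] Among the Pareto-optimal allocations that give every agent
  utility at least $\beta M$, at most $M^{2N-2-c}$ are not $R$-improvable.
\end{itemize}
Consequently, for some $c'>0$, with high probability at most a fraction
$M^{-c'}$ of the envy-free Pareto-optimal allocations are competitive.
\end{theorem}

The assumption $N\ge3$ enters only through the next lemma. For a partition
$\mathcal Q$ of the agents, let $\sigma(\mathcal Q)$ be the sum of
$\sigma_e$ over the pairs that join two different classes. The lemma says
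that profiles near or below the threshold violate one of the partition
inequalities known from the packing of spanning trees \cite{NW}.

\begin{lemma}\label{lem:partition}
Let $N\ge3$. There is $\delta>0$ such that, for every $\lambda\in\Lambda$
and every $\sigma\ge0$ with $E(\sigma)\le t(\lambda)+\delta$, some
partition satisfies $\sigma(\mathcal Q)\le|\mathcal Q|-1-\delta$.
\end{lemma}

\begin{proof}
Otherwise, compactness gives $\lambda$ and $\sigma$ such that
$E(\sigma)\le t(\lambda)$ and $\sigma(\mathcal Q)\ge|\mathcal Q|-1$ for all
$\mathcal Q$. The partitions that separate one agent from the others show
that $\sigma$ is feasible for \eqref{eq:qp}, hence optimal. By the
Karush--Kuhn--Tucker conditions, there are $T_i\ge0$ with
$\sigma_{\{i,k\}}=\rho_{\{i,k\}}(T_i+T_k)$, and $T_i>0$ only if
$\sum_{e\ni i}\sigma_e=1$.

Suppose that $T_i,T_k>0$ for two agents. The partition into $\{i\}$,
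$\{k\}$ and the rest then has $\sigma(\mathcal Q)=2-\sigma_{\{i,k\}}<2$, a
contradiction. So at most one $T_i$ is positive, and
$\sum_e\sigma_e\le1<N-1$. This contradicts the inequality for the partition
into singletons.
\end{proof}

\begin{remark}\label{obs:ef}
There is $\gamma_0>0$ such that, with high probability, every allocation
with $\loss_\one(\pi)\le\gamma_0M$ is envy-free.
\end{remark}

Indeed, by symmetry and the law of large numbers, in $a^\one$ each agent
prefers her share to every other share by $\Omega(M)$. An allocation of
loss at most $\gamma_0M$ differs from $a^\one$ on $O(\sqrt{\gamma_0}M)$
objects, as one sees by treating gaps below and above $\sqrt{\gamma_0}$
separately.

\begin{proof}[Proof of Theorem~\ref{thm:global}]
(A) Let $\gamma>0$ be a small constant. For each $x\in\R^N$ with
$\|x-u(a^\one)\|\le\gamma M$, there is a boundary point $z=x+h\one$ of $P$
with $|h|\le\gamma M$. Since $a^\one$ is envy-free, $z\ge\beta M\one$. By
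Proposition~\ref{prop:local}(A), some Pareto-optimal $\pi$ has
$u(\pi)\ge z-C\tau\one$. Together with
$\lambda^*\cdot u(\pi)\le\lambda^*\cdot z$, this gives
$\|u(\pi)-z\|=O(\tau)$. By Observation~\ref{obs:ef}, $\pi$ is envy-free.

The allocation $\pi$ determines the differences $x_i-x_N$ up to $O(\tau)$.
Letting $x$ vary, we obtain $\Omega((M/\tau)^d)=\Omega(M^{2d}/L^{2d})$
distinct allocations.

(B) Take $\delta$ from Lemma~\ref{lem:partition}, and $R$ from
Proposition~\ref{prop:trade} with $\varepsilon=\delta$. Fix
$\lambda\in\Gamma$. We count the robust allocations attached to $\lambda$
that are not $R$-improvable.

Typically each of them is some $\pi^F$ with
$E(\sigma(F))\le t(\lambda)+\delta$. Its profile then satisfies the
conclusion of Lemma~\ref{lem:partition} for some partition $\mathcal Q$,
with $m$ classes, say. Fix $\mathcal Q$. By Lemma~\ref{lem:count}, there
are at most $M^{m-1-\delta/2}$ possibilities for the objects of $F$ that
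move between classes. Given these, the sum of $v_i(\pi^F_i)$ over each
class is known up to $O(\tau)$, because a flip inside a class only
subtracts its gap.

Cut $\R^N$ into half-open cubes of side $1/M$, and single out one agent in
each class. There are $O(LM)$ possible positions for each of the other
$N-m$ coordinates of $u(\pi^F)$, and then $O(L^2)$ for each of the $m$
remaining ones. A cube contains the utility vector of at most one robust
allocation. So typically the count is at most
\[
 M^{m-1-\delta/2}\cdot M^{N-m+o(1)}=M^{d-\delta/2+o(1)} .
\]
In the remaining case, which has probability at most $M^{-c}$, the count is
at most $(LM)^d$.

Now sum over the $O(M^d)$ points of $\Gamma$. By
Observation~\ref{obs:pack}, the failure of Proposition~\ref{prop:local}
adds only $o(1)$ to the expectation. So the expected number of interior
robust allocations that are not $R$-improvable is $O(M^{2d-c})$ for some
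$c>0$. Proposition~\ref{prop:robust} and Markov's inequality give (B), with
a smaller $c$.

The last assertion follows from Observation~\ref{obs:replica}, since
envy-free allocations are interior when $\beta$ is small.
\end{proof}

\section{Balanced Allocations and CEEI}\label{sec:balanced}

For balanced allocations the multipliers are close to $\one$, and the
threshold of Proposition~\ref{prop:trade} turns out to be sharp.

\begin{theorem}\label{thm:balanced}
Fix $N\ge2$, the density $f$ and $\varepsilon>0$. There is an integer $R$
such that, with high probability, a random instance has the following
properties.
\begin{itemize}
\item[(A)] The number of balanced Pareto-optimal allocations lies between
  $M^{N-1-\varepsilon}$ and $M^{N-1+\varepsilon}$, and all of them are
  envy-free.
\item[(B)] At most $M^{N/2+\varepsilon}$ of them are not $R$-improvable. In
  particular, at most $M^{N/2+\varepsilon}$ balanced allocations are
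  competitive.
\item[(C)] At least $M^{N/2-\varepsilon}$ balanced allocations are CEEI.
\end{itemize}
\end{theorem}

The relevant multipliers depend on the instance, so we first check that
typical statements apply to them. Call $\lambda\in\Gamma$ \emph{central} if
$\|\lambda-\one\|\le L/\sqrt M$ and every share of $a^\lambda$ has size
within $2L^3$ of $M/N$.

\begin{lemma}\label{lem:central}
With probability at least $1-M^{-2N}$, every $\lambda\in\Gamma$ to which a
balanced allocation is attached is central. The expected number of central
points is $O(L^{4d})$. A statement that holds typically for
$\|\lambda-\one\|\le L/\sqrt M$ holds, with high probability, at all
central points.
\end{lemma}

\begin{proof}
Except with probability $M^{-\omega(1)}$, the following holds for every
$\lambda\in\Gamma$: at most $L^3$ objects have gap at most $C_1\tau$, and
the share sizes of $a^\lambda$ are within $L^{2/3}\sqrt M$ of their means.
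The first property gives the required sizes. If $\lambda_k=1$ and
$\lambda_i=1-x$, then $k$ has the top score with probability at least
$1/N+cx$. The second property therefore forces $x\le L/\sqrt M$.

There are $O(L^dM^{d/2})$ points of $\Gamma$ within $L/\sqrt M$ of $\one$.
Fix one, and condition on the contested objects and their weights. There
are at most $M/2$ of them, except with probability $e^{-\Omega(M)}$. The
numbers of other objects given to the agents form a multinomial vector with
cell probabilities $1/N+o(1)$. It takes each value with probability
$O(M^{-d/2})$. So $\lambda$ is central with conditional probability
$O(L^{3d}M^{-d/2})$, which proves the second claim. It also shows that the
expected number of central points at which a typical statement fails is
$O(L^{4d}M^{-c})$.
\end{proof}

For $\|\lambda-\one\|\le L/\sqrt M$, all the $\rho_e$ equal $\rho+o(1)$ for
one constant $\rho$. The Cauchy--Schwarz inequality and
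Lemma~\ref{lem:count} then give the following.

\begin{remark}\label{obs:cs}
Fix $\sigma\in(0,2]$ and $\varepsilon'>0$, and let
$\|\lambda-\one\|\le L/\sqrt M$. Typically, for any family $\mathcal E$ of
pairs, at most $M^{|\mathcal E|\sigma+\varepsilon'}$ sets of objects of
these pairs have total gap at most $\sum_{e\in\mathcal E}E_e(\sigma)\tau$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:balanced}]
\emph{Upper bounds.}
With probability $1-O(M^{-2N})$, each balanced Pareto-optimal allocation is
attached to a central point. It then has $\loss_\one=o(M)$, so with high
probability all these allocations are envy-free. By
Observation~\ref{obs:pack} and Lemma~\ref{lem:central}, the expected number
of balanced robust allocations is $O(L^{5d}M^d)$.
Proposition~\ref{prop:robust} and Markov's inequality give the upper bound
in (A).

The constant vector $1/(N-1)$ is feasible for \eqref{eq:qp}. Fix a number
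$\sigma$ slightly above $1/(N-1)$. By Proposition~\ref{prop:trade}, for a
suitable $R$, typically each allocation attached to $\lambda$ that is not
$R$-improvable has loss at most $\sum_eE_e(\sigma)\tau$. By
Observation~\ref{obs:cs}, there are at most
$M^{\binom N2\sigma+\varepsilon'}$ such allocations. With high probability
this holds at all central points, and there are at most $L^{4d+1}$ of
these. Since $\binom N2/(N-1)=N/2$, we obtain (B).

\medskip\noindent\emph{A family of balanced allocations.}
Fix balanced share sizes, and take an allocation with these sizes that
maximizes $\sum_i\sum_{\ell\in\pi_i}\ln W(i,\ell)$. By duality for the
transportation problem, it is greedy for some positive $\lambda^*$. By
Proposition~\ref{prop:local}(A) and \eqref{eq:round}, it is attached to the
rounding $\lambda$ of $\lambda^*$, and differs from $a^\lambda$ on at most
$\nu$ objects. So there are a central $\lambda$ and integers
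$m_{ik}\in[0,\nu]$ such that moving $m_{ik}$ objects from $i$ to $k$, for
all $i\ne k$, makes $a^\lambda$ balanced. There are only $L^{O(1)}$
possible vectors $(m_{ik})$. By Lemma~\ref{lem:central}, it suffices to
prove typical statements for a fixed $\lambda$ within $L/\sqrt M$ of $\one$
and a fixed $(m_{ik})$.

Fix $\sigma\in(0,1)$ and a small $\varepsilon'>0$. Approximate the function
$q_\theta$ that corresponds to $\sigma-\varepsilon'/2$ in \eqref{eq:fermi}
by a step function $q$, with short steps and with compact support in
$(0,\infty)$. For each type and each step $I$, choose
$\lfloor\rho|I|q(I)L\rfloor$ objects with $s_\ell\in I$, in all possible
ways. Add $m_{ik}$ objects of type $(i,k)$ whose rescaled gaps lie below
the support of $q$. By \eqref{eq:lln}, \eqref{eq:fermi} and Stirling's
formula, this typically gives a family $\mathcal F$ with
\[
 |\mathcal F|\ge M^{\binom N2(\sigma-\varepsilon')},
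\]
such that for every $F\in\mathcal F$ the allocation $\pi^F$ is balanced and
$\sigma_e(F)\le\sigma$ for all $e$.

The family depends only on types and gaps, on which we now condition. If
each $F\in\mathcal F$ fails some test with probability at most $M^{-c}$,
then by Markov's inequality typically half of them pass it. The two tests
below involve only contested objects.

\medskip\noindent\emph{Lower bound in (A).}
Take $\sigma<2/N$, and suppose that $\pi^F$ is dominated. The dominating
allocation has smaller loss, so it is some $\pi^{F'}$. View the objects of
$F\triangle F'$ as edges between agents, and take a connected component
with $k\ge2$ agents. Their gains in $v_i$ are nonnegative, and sum to the
total gap of $F$ minus that of $F'$ on the $\binom k2$ pairs inside the
component. So each gain is $O(\tau)$. By Observation~\ref{obs:cs}, there
are at most $M^{\binom k2\sigma+\varepsilon'}$ candidates for $F'$ on these
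pairs.

Given a candidate, choose a spanning tree of the component, and condition
on the scores of all other objects. The gains of $k-1$ of the agents are
then an affine function, of determinant $\pm1$, of the top scores of the
objects in the tree. They are all $O(\tau)$ with probability
$O(\tau^{k-1})$. Since $\binom k2\sigma<k-1$, a union bound gives failure
probability at most $M^{-c}$ when $\varepsilon'$ is small. Taking $\sigma$
close to $2/N$ completes the proof of (A).

\medskip\noindent\emph{Proof of (C).}
Take $\sigma<1/(N-1)$. Price each object at the average of its two highest
scores. For every agent $i$ and share $S$,
\[
 v_i(S)-p(S)=v_i(a_i^\lambda)-p(a_i^\lambda)-r_i(S),
 \qquad\text{where }
 r_i(S)=\sum_{\ell\in S\triangle a_i^\lambda}|V(i,\ell)-p_\ell| .
\]
A term of $r_i(S)$ equals $g_\ell/2$ if $\ell$ is contested and its pair
contains $i$. Every other term exceeds $L^3/(2M)$. Suppose that
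$v_i(S)>v_i(\pi_i^F)$ and $p(S)\le p(\pi_i^F)$. Then
\[
 0<v_i(S)-v_i(\pi_i^F)\le r_i(\pi_i^F)-r_i(S),
 \qquad
 r_i(\pi^F_i)\le\frac12\sum_{e\ni i}E_e(\sigma)\tau .
\]
So $S\triangle a_i^\lambda$ consists of contested objects of the $N-1$
pairs containing $i$, with total gap at most
$\sum_{e\ni i}E_e(\sigma)\tau$. By Observation~\ref{obs:cs}, there are at
most $M^{(N-1)\sigma+\varepsilon'}$ candidates for $S$. For each of them,
the gain is positive and $O(\tau)$ with probability $O(\tau)$. The failure
probability is thus at most $M^{-c}$. Hence for half of the sets
$F\in\mathcal F$, the allocation $\pi^F$ is competitive with incomes
$p(\pi_i^F)$.

It remains to equalize the incomes. With high probability the following
holds for all central $\lambda$ and all these $F$. The allocation $\pi^F$
differs from $a^\one$ on $o(M)$ objects, and each price differs by $o(1)$
from its value for $\lambda=\one$. By symmetry and the law of large
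numbers, the incomes therefore differ by $o(M)$. Also, each agent owns
$\Omega(M)$ objects with gap at least $1/2$.

The price of such an object can be changed by up to $1/8$. It stays between
the two highest scores and at distance at least $1/8$ from both, so the
argument above is unaffected. We use these changes to make the incomes
equal, and then rescale them to $1$. Taking $\sigma$ close to $1/(N-1)$
proves (C).
\end{proof}

For comparison, an allocation that maximizes a positive weighted sum of
utilities also maximizes $\sum_i\sum_{\ell\in\pi_i}\ln W(i,\ell)$ among the
allocations with the same share sizes. That maximizer is almost surely
unique. So only a bounded number of balanced allocations maximize such a
sum, and almost all balanced CEEI allocations do not.

\section{Conclusion}

For a fixed number $N\ge3$ of agents and many random objects, having
supporting prices is a separate level on the scale of efficiency. Among
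balanced allocations, weighted welfare maximization, competitiveness and
Pareto-optimality have counting exponents $0$, $N/2$ and $N-1$. Requiring
equal incomes or envy-freeness changes neither of the last two. In this
model, the large gap between CEEI and envy-free Pareto-optimality is
therefore due to efficiency: most of the latter allocations can be improved
once the economy is copied a bounded number of times.

These results concern exact equilibria. By Proposition~\ref{prop:local},
interior Pareto-optimal allocations are within $O(\ln^2M/M)$ of maximizing
a weighted sum, so there is no conflict with approximate welfare theorems.
We have not treated a growing number of agents, nor allocations that give
some agent utility $o(M)$. It also remains open to find the exponent for
all CEEI allocations without the balance condition, and the least number of
copies for which Theorem~\ref{thm:global} holds.

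\appendix
\section*{Appendix}

We prove Lemma~\ref{lem:cover}. The first of the three steps is Lueker's
growth argument \cite{Lueker}, started from an arbitrary set.

\begin{proof}
By rescaling and changing $\kappa$, we may assume $b=1$. The law of each
$Y_j$ is a mixture in which the uniform law on $[-1,1]^D$ has constant
weight. So, except with probability $e^{-\Omega(K)}$, we obtain three
disjoint batches of $n=\Omega(K)$ independent uniform vectors. The
constants in $\Omega(\cdot)$ below do not depend on $\kappa$, provided that
$\kappa$ is small.

\medskip\noindent\emph{Covering most of a cube.}
Some cube $B$ of side $1$, with center $z_0$ satisfying
$\|z_0\|\le\kappa K+1$, has $\vol(A\cap B)\ge e^{-2\kappa K}$. Using the
first batch, define $A_0=A\cap B$ and
$A_{j+1}=A_j\cup\bigl((A_j+Y_{j+1})\cap B\bigr)$. Put $x_j=\vol A_j$.

Each point of $B\setminus A_j$ enters $A_{j+1}$ with probability
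$2^{-D}x_j$. So the increment $\xi=x_{j+1}-x_j$ has conditional mean
$2^{-D}x_j(1-x_j)$. Since $0\le\xi\le x_j$, we have
$1/x_j-1/x_{j+1}\ge\xi/(2x_j^2)$. For $\Phi_j=1/x_j-1$ this gives
\[
 \mathbb E[\Phi_{j+1}\mid A_j]\le(1-2^{-D-1})\,\Phi_j .
\]
As $\Phi_0\le e^{2\kappa K}$, Markov's inequality shows that
$\vol(B\setminus A_n)\le\Phi_n\le e^{-\Omega(K)}$, except with probability
$e^{-\Omega(K)}$.

\medskip\noindent\emph{Removing the holes.}
Except with probability $e^{-\Omega(K)}$, the second batch has $\Omega(K)$
vectors in $[-\frac14,\frac14]^D$, and they are conditionally uniform
there. Fix $y$ with $\|y-z_0\|\le1/4$. The probability that $y-Y\notin A_n$
for all these vectors $Y$ is at most
\[
 \bigl(2^D\vol(B\setminus A_n)\bigr)^{\Omega(K)}=e^{-\Omega(K^2)} .
\]
For small $\kappa$, a union bound extends this to an
$e^{-\kappa K^2}$-net of such points $y$.

\medskip\noindent\emph{Reaching distant points.}
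Except with probability $e^{-\Omega(K)}$, for each coordinate vector
$\mathbf e_j$ and each sign, the third batch has $\Omega(K)$ vectors within
$1/(16D)$ of $\pm\mathbf e_j/8$. Let $\|y\|\le\kappa K$. As long as
$\|y-z_0\|>1/4$, subtracting a suitable unused vector from $y$ decreases
$\|y-z_0\|_1$ by at least $1/16$. This takes at most $16D(2\kappa K+1)$
steps, so for small $\kappa$ the vectors do not run out. The previous step
applies to the resulting point.
\end{proof}

\end{document}
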